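# Parallelograms in Random Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly initialized multilayer perceptron (MLP) is a Hamiltonian on its inputs. Winer and Hanin analyzed its Gibbs measure under the Parisi ansatz. They noted that the ansatz forbids parallelograms in activation space, and suggested that it always holds. We show that it does not. For every depth $L\ge3$ and every compact interval of positive inverse temperatures, we construct a bounded activation, independent of the width and smooth away from the origin, with the following property. With iid Gaussian weights and equal widths tending to infinity, the last-layer activations of independent Gibbs samples form a scaled copy of any prescribed finite set of lattice points, with vanishing error and with probability bounded below. One activation serves all such shapes in all dimensions. We also treat smooth activations with one hidden layer, tuning the activation, temperature and width ratio to the shape and the desired accuracy. There, approximate copies of the shape have no extensive free energy cost at initialization, and they acquire probability of order one after a change of relative size $O(\sqrt{\log N/N})$ in the readout weights.

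## 1 Introduction

Fix the weights of a random network and sample inputs from the Gibbs measure defined by its output. The activation vectors of these inputs form a random cloud of points. Winer and Hanin [1] describe this cloud through overlap matrices, which they take to have Parisi's hierarchical form. Distances between samples are then ultrametric:
$$d(A,C)\le\max\big(d(A,B),d(B,C)\big).$$
As they point out in [1, §3.7], this excludes the parallelograms behind word analogies in trained models [2]. They find no replicon instability toward parallelograms and expect the dominant overlap matrices always to be hierarchical. This leads to the following

> **Question:** *Which shapes can the extreme inputs of an untrained MLP form in activation space?*

We have two reasons to ask. The first is to find the range of validity of the ansatz. Non-ultrametric spin glasses are easy to write down by placing independent systems side by side. An MLP has no such decomposition, since its layers are fully connected, its weights are iid, and all its neurons use the same non-linearity. One might therefore hope for a general ultrametricity theorem.

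The second reason is that [1] proposes the random MLP as a null model for feature visualization. If this null model never produced parallelograms, their presence would be evidence of substantial learning.

Informally, our results are as follows. Precise statements are in §3.2.

- **Every lattice shape can occur at initialization (Theorem 1).** Take equal widths, at least three hidden layers, and a prescribed compact range of positive $\beta$. There is a single bounded activation, smooth except at $0$, for which Gibbs samples of a typical network form squares, cubes of every dimension, arithmetic progressions, and every other finite lattice configuration in the last hidden layer. Each shape has probability bounded below as the width diverges.

- **For smooth activations, a vanishing change of weights can suffice (Theorem 2).** Given a shape and an accuracy, there is a one-hidden-layer architecture with a smooth, compactly supported activation and a temperature at which the shape has Gibbs probability $e^{-o(N)}$. Moving the readout vector, whose norm is about $\sqrt N$, by $O(\sqrt{\log N})$ raises this probability to order one. The robustness to training argued for the free energy in [1, Appendix B] therefore does not extend to overlaps in general.

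Both activations are built for the purpose. We make no claim about ReLU, $\tanh$ or $\sin$. Our results concern overlaps, and do not say that a hierarchical computation gives the wrong free energy.

## 2 Related Literature

Panchenko [3] proved that the Ghirlanda–Guerra identities imply ultrametricity. These identities are usually enforced by perturbing the Hamiltonian, so his theorem does not decide the question for a given network. Recent work on overlaps includes [4] for mixed even $p$-spin models and [5] for enriched models. For the perceptron, which is closely related to the case of one hidden layer, variational formulas for the free energy appear in [6, 7].

The closest earlier counterexamples are products of random energy models (REMs), studied by Bolthausen and Kistler [8], Arguin and Kistler [9], and Arguin and Chatterjee [10]. There the product structure is part of the definition of the Hamiltonian. We borrow this source of non-ultrametricity, along with the Poisson description of the REM [11]. Our main task is to make such a structure emerge from a fully connected iid network. We also repeat the same REM many times, which yields arbitrary lattice shapes. At the level of exponential rates, a failure of ultrametricity is known for the spherical two-spin model [12].

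Storing a countable dictionary inside one activation is an idea from approximation theory [13], where one chooses weights to look up an entry. Here the weights are random, so the Gibbs measure has to perform the lookup.

Theorem 2 uses phase coexistence. That disorder selects among coexisting phases through free energy fluctuations of order $\sqrt N$ is familiar from the theory of metastates [14]. Our second moment computation exploits evenness, as in the symmetric perceptron [15].

### Plan of the Paper

Section 3 states the results and solves a model defined on a codebook. Section 4 builds an activation for which the MLP simulates that model, and proves Theorem 1. Section 5 proves Theorem 2. Appendix A contains the REM estimates.

## 3 Shapes and Multilayer Perceptrons

### 3.1 The Network and Its Gibbs Measure

We use the conventions of [1]. Set $y^{(0)}=x$ and
$$z^{(\ell)}=W^{(\ell)}y^{(\ell-1)},\qquad y^{(\ell)}=\sigma(z^{(\ell)})\quad(1\le \ell\le L),\qquad H(x)=a\cdot y^{(L)} .$$
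The matrix $W^{(\ell)}$ is $N^{(\ell)}\times N^{(\ell-1)}$. All weights are independent centered Gaussians, with variance $1/N^{(\ell-1)}$ in $W^{(\ell)}$ and variance $1$ in $a$. With $\gamma$ the standard Gaussian measure, the Gibbs measure is
$$G_\beta(dx)\propto e^{-\beta H(x)}\gamma(dx).$$
Write $Z(A)=\int_Ae^{-\beta H}d\gamma$, $N=N^{(L)}$, and $\|v\|_N=\|v\|/\sqrt N$. "With high probability" (w.h.p.) means with probability tending to one over the weights as $N\to\infty$.

For points $u=(u_1,\dots,u_K)$ in $\mathbb R^D$, let $\mathrm{Sh}(u,\lambda,\varepsilon)$ be the set of $(x_1,\dots,x_K)$ for which some $t\ge\lambda$ satisfies
$$\Big|\,\|y^{(L)}(x_b)-y^{(L)}(x_{b'})\|_N-t\|u_b-u_{b'}\|\,\Big|\le\varepsilon\qquad\text{for all }b,b'. \tag{1}$$
This is a condition on the overlap matrix $Q^{(L)}$ of [1].

### 3.2 Statement of Results

**Theorem 1.** *Fix $L\ge3$ and $0<\beta_0<\beta_1<\infty$. There is a bounded, compactly supported $\sigma\ge0$, smooth on $\mathbb R\setminus\{0\}$, such that the following holds when $N^{(0)}=\dots=N^{(L)}=N$. For every $D$ and every finite configuration $u$ in $\mathbb Z^D$ there is $\lambda>0$, and for every $\delta>0$ there is $c>0$, such that*
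$$\liminf_{N\to\infty}\mathbb P\Big(G_\beta^{\otimes K}\big(\mathrm{Sh}(u,\lambda,\varepsilon)\big)\ge c\Big)\ge1-\delta\qquad\text{for all }\varepsilon>0,\ \beta\in[\beta_0,\beta_1].$$

Since $\lambda$ and $c$ do not depend on $\varepsilon$, the shapes are exact in the limit. Taking $u$ to be a square contradicts the Parisi ansatz. Rescaled lattice configurations are dense among finite Euclidean configurations. Hence any closed, scale-invariant condition on distances that these samples satisfy almost surely in the limit holds for all Euclidean point sets.

**Theorem 2.** *Let $u$ be a configuration of $K\ge2$ points in $\mathbb R^D$ and let $\varepsilon>0$. There are $\sigma\in C_c^\infty(\mathbb R)$, an integer $\alpha$, and $\beta,\lambda,C>0$ such that the following hold w.h.p. for $L=1$ and $N=\alpha N^{(0)}$.*

*(a) $G_\beta^{\otimes K}(\mathrm{Sh}(u,\lambda,\varepsilon\lambda))\ge e^{-C\sqrt{N\log N}}$.*

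*(b) There is $a'$, depending on the weights, with $\|a'-a\|\le C\sqrt{\log N}$, such that the same probability for the network with readout $a'$ is at least $K^{-K}/2$.*

### 3.3 Warmup: A Codebook Containing Every Shape

A frozen REM puts mass of order one on each of its best few states, and these form a regular simplex. The sum of $r$ independent samples from one REM therefore ranges over a piece of a lattice. We add up such sums over all $r$, with rapidly decreasing amplitudes.

Let $\pi$ be the standard Gaussian conditioned to $[-1,1]$. Its variance exceeds $1/4$. The following is proved in Appendix A.

**Lemma 3.** *There are absolute constants $s_0,c_1\in(0,1)$ and $C_1$ with the following property. Take $M=e^{sN}$ independent vectors with law $\pi^{\otimes N}$, independent of $a$, where $s\le s_0$ is bounded away from zero. Label them $U_1,U_2,\dots$ so that $E_m=-a\cdot U_m$ decreases. They can be coupled with a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$ so that, for fixed $m_0$, w.h.p.:*

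*(a) $E_1\ge c_1\sqrt s\,N$.*

*(b) $E_1-E_m\ge \frac{\log(\Gamma_m/\Gamma_1)}{C_1\sqrt s}$ for all $m$, and $E_1-E_m\le\frac{\log(\Gamma_m/\Gamma_1)}{c_1\sqrt s}$ for $m\le m_0$.*

*(c) $\|U_m-U_{m'}\|_N=d+o(1)$ for $m<m'\le m_0$, where $d=d(a,s,N)\ge1/2$.*

Choose Borel functions $U_{r,m}:\mathbb R\to[-1,1]$, for $r,m\ge1$, that are iid with law $\pi$ when their argument is standard Gaussian. A *level* is a number $n\in\{n_*,2n_*,4n_*,\dots\}$, where the integer $n_*$ will be fixed in §4. A *codeword* $k$ consists of a level $n=n(k)$ and an array of indices
$$m_{r,t}\in\Big\{1,\dots,\big\lfloor \exp(2^{-12(r-1)}n)\big\rfloor\Big\},\qquad 1\le t\le r<\infty .$$
There are at most $e^{2n}$ codewords of level $n$. For constants $B\ge1$ and $\kappa\ge4$, define
$$F_k=B\Big(2+\sum_{r\ge1}4^{-r}\sum_{t=1}^rU_{r,m_{r,t}}\Big)\in[B,3B],\qquad p_k=e^{-\kappa n(k)} .$$
None of this depends on $N$.

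Now let $g\in\mathbb R^N$ be standard Gaussian and independent of $a$, and apply $F_k$ to it coordinatewise. Call $k$ *high* if $n(k)\ge\sqrt N$, and put
$$H_k=a\cdot F_k(g),\qquad \Xi=\sum_{k\text{ high}}p_ke^{-\beta H_k}.$$

**Proposition 4.** *There are $B,\kappa$ and $0<\theta_-<\theta_+$, depending only on $\beta_0,\beta_1$ and satisfying $(\kappa-2)\theta_-\ge8$, such that the following hold for $\beta\in[\beta_0,\beta_1]$. Call $k$ central if $\theta_-N\le n(k)\le\theta_+N$.*

*(a) W.h.p. $\Xi\ge e^{9N}$, and the non-central terms of $\Xi$ sum to at most $e^{-8N}\Xi$.*

*(b) The conclusion of Theorem 1 holds for the vectors $F_k(g)$, when central codewords are sampled with probability proportional to $p_ke^{-\beta H_k}$.*

*Proof.* Put $A=48\beta_1/(c_1\beta_0)$ and
$$\theta=\frac{s_0}{16A^2},\qquad\theta_-=\frac{\theta}{A^2},\qquad\theta_+=s_0,\qquad\kappa=\frac{c_1\beta_0B}{16\sqrt\theta}.$$
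We will take $B$, and hence $\kappa$, large.

(a) Consider the level in $[\theta N,2\theta N)$. Choose the best value of $m_{1,1}$ and set all other indices to $1$. By Lemma 3(a), this codeword has $-H_k\ge Bc_1\sqrt\theta N/4-o(N)$. Thus $\log\Xi\ge2\kappa\theta N-o(N)$.

For an upper bound, condition on $a$ with $\|a\|^2\le2N$. Hoeffding's inequality gives
$$\mathbb P\Big(-H_k+2B\sum_i a_i>3B\sqrt{n(k)N}\Big)\le e^{-9n(k)/4}.$$
The sum over high codewords tends to zero. So w.h.p. every high level $n=\tau\theta N$ contributes at most
$$\exp\big(\kappa\theta N(A\sqrt\tau-\tau/2)+o(N)\big),$$
with a uniform error term. The factor $A\sqrt\tau-\tau/2$ is at most $1$ for $\tau\le A^{-2}$ and at most $-\tau/4$ for $\tau\ge16A^2$. The non-central terms therefore sum to at most $e^{\kappa\theta N+o(N)}$. This proves (a) for large $B$.

(b) The number of central levels is bounded by a constant $J$, so one of them has probability at least $1/J$. It suffices to bound the conditional probability of the shape from below at all central levels simultaneously.

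Given the level, the indices $m_{r,t}$ are independent, and
$$\mathbb P(m_{r,t}=m)\propto\exp\big(-\beta B4^{-r}\,a\cdot U_{r,m}(g)\big).$$
For each $r$, relabel the states in order of decreasing probability. Choose an integer $P\ge1$ bounding all coordinates $|u_{b,q}|$, and put $r_0=2PD$. Choose $r_1\ge r_0$ with $2B\sum_{r>r_1}r4^{-r}\le\varepsilon/2$. Require of each sample $b=1,\dots,K$ that:

- for $r\le r_1$ with $r\ne r_0$, all its indices $m_{r,t}$ equal $1$;
- for $r=r_0$ and each $q\le D$, it uses state $2q-1$ exactly $P+u_{b,q}$ times and state $2q$ exactly $P-u_{b,q}$ times.

Up to an error of $\varepsilon/2$ per coordinate, the difference of samples $b$ and $b'$ is then
$$B4^{-r_0}\sum_{q\le D}(u_{b,q}-u_{b',q})\big(U_{r_0,2q-1}(g)-U_{r_0,2q}(g)\big).$$
Disjoint edges of a regular simplex are orthogonal. By Lemma 3(c), condition (1) holds with $t=B4^{-r_0}d\ge\lambda:=B4^{-r_0}/2$.

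It remains to bound the probability of these requirements. For component $r$ we have $\sqrt s\le64^{-(r-1)}$, so $\beta B4^{-r}/(C_1\sqrt s)\ge1+16^r$ for all $r$ once $B$ is large. By Lemma 3(b), for $r\le r_1$ the best state has probability at least $1/(1+Y_r)$, where
$$Y_r=\sum_{m\ge2}\big(\Gamma^{(r)}_1/\Gamma^{(r)}_m\big)^{1+16^r},\qquad\mathbb EY_r=16^{-r}.$$
The mean is computed by conditioning on $\Gamma^{(r)}_1$. The second half of Lemma 3(b) compares the first $2D$ states of component $r_0$ with its best state. The requirements thus have probability at least
$$\exp\Big(-K\sum_{r\le r_1}rY_r\Big)\,\big(\Gamma^{(r_0)}_1/\Gamma^{(r_0)}_{2D}\big)^{C},$$
where $C$ does not depend on $N$, $\beta$ or $r_1$. The sum has mean at most $1$. By Markov's inequality and a union bound over central levels, with probability $1-\delta$ all these expressions exceed a positive constant independent of $r_1$, and hence of $\varepsilon$. ∎

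## 4 Deep Networks That Read the Codebook

We now construct $\sigma$. Under the Gibbs measure, exactly one first-layer neuron will be active, and its amplitude will identify a codeword $k$. A Gaussian matrix randomizes directions but approximately preserves norms, so the next layer can read this amplitude. It responds with a constant vector. The last preactivation is then a multiple of
$$g=W^{(L)}\mathbf 1,$$
and the last layer outputs an approximation to $F_k(g)$. The main work is to show that no other inputs compete.

### 4.1 Defining the Activation

For $A\subset\mathbb R\setminus\{0\}$ put $\mu(A)=\int_Adt/|t|$. A centered Gaussian of any variance lies in $A$ with probability at most $\mu(A)$.

Number the codewords $k=1,2,\dots$ by increasing level. Choose smooth Lipschitz functions $f_k:\mathbb R\to[B,3B]$ such that $|f_k-F_k|\le e^{-n(k)}$ outside a set of Gaussian measure $2^{-k}e^{-n(k)}$. By a union bound, w.h.p.
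$$\|f_k(g)-F_k(g)\|_\infty\le e^{-\sqrt N}\qquad\text{for all high }k. \tag{2}$$
For a large constant $R_*$, choose $R_k$ with
$$R_1\ge R_*,\qquad R_{k+1}\ge2R_k,\qquad R_k\ge\max\big(e^{n(k)^4},\operatorname{Lip}f_k\big).$$

Each codeword receives $L$ open sets, its *carriers*.

- The *trigger* $J_k$ is an interval of length $p_k$. The triggers are laid end to end, in order, inside $[1/20,1/10]$. They fit for large $n_*$, since $\sum_k p_k\le2e^{-2n_*}$.
- For $1\le j\le L-1$, the *window* $I_{k,j}$ is $\{t:R_k^{-1}<|t|/v_{k,j}<R_k\}$, with scales $v_{k,j}>0$ chosen below. Its *core* is obtained by removing length $2v_{k,j}R_k^{-2}$ at each of its four endpoints.

Give each carrier a smooth cutoff $\mathbb R\to[0,1]$ that is positive exactly on the carrier and, for a window, equals $1$ on the core. The part of the carrier where the cutoff is less than $1$ is its *edge*. We require each edge to have $\mu$-measure at most $e^{-R_k^4}$. Let $\sigma$ vanish off the carriers, and on each carrier let it be the cutoff times
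$$\begin{cases}v_{k,1}&\text{on }J_k,\\ v_{k,j+1}&\text{on }I_{k,j},\ j\le L-2,\\ f_k(t/v_{k,L-1})&\text{on }I_{k,L-1}.\end{cases}$$

Choose the $v_{k,j}$ in lexicographic order, each so small that the following hold.

1. The intervals $[v_{k,j}R_k^{-4},v_{k,j}R_k^4]$ are disjoint, decreasing, and below $1/R_*$.
2. The piece of $\sigma$ on $J_k$ has $C^k$ norm at most $2^{-k}$.
3. $\mu(X_k)\le e^{-R_k^3}$. Here $X_k$ consists of all edges of codewords $k'\ge k$, together with the points in edges of codewords $k'<k$ at which $0<\sigma\le v_{k,1}R_k^4$.

The third condition can be met because the earlier pieces are fixed before $v_{k,1}$ is chosen, and their contribution decreases to zero with $v_{k,1}$. The carriers are disjoint, $0\le\sigma\le3B$, and $\sigma$ is smooth away from $0$. The construction also gives
$$t\notin X_k,\ \ \sigma(t)\in[v_{k,j}R_k^{-4},v_{k,j}R_k^4]\quad\Longrightarrow\quad\sigma(t)=v_{k,j},\ \ t\in I_{k,j-1}, \tag{3}$$
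where $I_{k,0}$ means $J_k$.

The remaining constants are fixed in the following order. Put $\Lambda=6B\beta_1$, and choose $\zeta>0$ with $\beta_1(6B\sqrt\zeta+2\zeta)\le1$. Next choose $\eta>0$ small, and finally $n_*,R_*$ large, as required in Lemmas 5 and 6.

### 4.2 Regular Inputs

Write $\rho_\ell=\|y^{(\ell)}\|_N$. Layer $\ell$ is *tuned* to $(k,j)$ if $\rho_{\ell-1}\in[v_{k,j}R_k^{-2},v_{k,j}R_k^2]$. This happens for at most one pair. Let $S_\ell$ be the set of neurons whose preactivations lie in the core of the corresponding window, with $S_\ell=\emptyset$ if the layer is not tuned. A neuron is *active* if its activation is nonzero.

An input is *regular* if layer $1$ is not tuned and every layer $\ell$ satisfies:

- **(R1)** At most $\eta N$ active neurons lie outside $S_\ell$.
- **(R2)** For every $k$, fewer than $N/R_k^2$ preactivations lie in $X_k$. For high $k$ this means none.
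- **(R3)** For high $k$, no preactivation lies in the window $I_{k,j}$ unless the layer is tuned to $(k,j)$. If $\rho_{\ell-1}\in[v_{k,j}/\sqrt N,v_{k,j}]$, then all preactivations lie in its core.

**Lemma 5.** *W.h.p. the irregular inputs have $\gamma$-measure at most $e^{-\Lambda N}$.*

*Proof.* By Markov's inequality it suffices to bound the joint probability over weights and input by $e^{-(\Lambda+1)N}$. Layer $1$ is tuned with probability at most $\gamma(\rho_0\le1/R_*)\le(\sqrt e/R_*)^N$.

Given the previous layer, the preactivations are iid $\mathcal N(0,\rho_{\ell-1}^2)$. Each lies in a window $I_{k,j}$ to which the layer is not tuned with probability at most $2/R_k$. A window minus its core has $\mu$-measure at most $5/R_k$. So a neuron counts toward (R1) with probability at most
$$p=40e^{-2n_*}+(4L+5)/R_*,$$
and (R1) fails with probability at most $2^Np^{\eta N}$.

The binomial tail bound shows that (R2) fails for a given $k$ with probability at most
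$$\big(eR_k^2e^{-R_k^3}\big)^{N/R_k^2}\le e^{-R_kN/2}.$$
Condition (R3) fails for a given high pair with probability $O(N^{3/2}/R_k)$. The $R_k$ grow geometrically and are at least $e^{N^2}$ for high $k$. Summing these bounds proves the claim for large $n_*,R_*$. ∎

### 4.3 What the Last Layer Can Output

Let $\mathcal E_k$ be the set of inputs with exactly one active first-layer neuron, whose preactivation lies in $J_k$. Let $\mathcal E_k'$ be the set with one first-layer preactivation in $J_k$ and another in $\bigcup_{k'\ge k}J_{k'}$.

**Lemma 6.** *Suppose $N$ is large and all $\|W^{(\ell)}\|_{\mathrm{op}}\le3$. There is a set $\mathcal Y\subset[0,3B]^N$ of at most $e^{\zeta N}$ vectors, depending only on $W^{(1)},\dots,W^{(L)}$, such that every regular input satisfies one of the following:*

*(i) For some high $k$, $x\in\mathcal E_k\cup\mathcal E_k'$ and $y^{(L)}=f_k(g)$.*

*(ii) $y^{(L)}$ is within $\|\cdot\|_N$-distance $\zeta$ of $\mathcal Y$.*

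*Moreover, $y^{(L)}=f_k(g)$ for every regular $x\in\mathcal E_k$ with $k$ high.*

*Proof.* We include $0$ in $\mathcal Y$ and distinguish two cases.

**Case 1: some layer is tuned to a high pair.** Let $\ell+1$ be the first such layer and $(k,j)$ its pair, so that $\ell\ge1$. The largest entry of $y^{(\ell)}$ lies in $[\rho_\ell,\sqrt N\rho_\ell]$. By (R2) and (3), it equals $v_{k,j}$ and comes from a preactivation in $I_{k,j-1}$. If $j\ge2$, then (R3) contradicts the minimality of $\ell$. Hence $j=1$ and $\rho_\ell\in[v_{k,1}/\sqrt N,v_{k,1}]$.

Repeated use of (R3) gives $y^{(\ell+i)}=v_{k,1+i}\mathbf 1$ for $1\le i\le\min(L-2,L-\ell)$. If $\ell\ge2$, then $\|y^{(L)}\|_N\le1/R_*$ and (ii) holds. If $\ell=1$, then $y^{(L-1)}=v_{k,L-1}\mathbf 1$ because $L\ge3$, and one more use of (R3) gives $y^{(L)}=f_k(g)$.

When $\ell=1$, any other active first-layer neuron has activation at most $v_{k,1}$ and preactivation outside $X_k$. This preactivation therefore lies in a carrier of some $k'\ge k$. By (R3) the carrier is a trigger, which proves (i).

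A regular $x\in\mathcal E_k$ with $k$ high has $\rho_1=v_{k,1}/\sqrt N$. It falls under this case with $\ell=1$, which proves the last assertion of the lemma.

**Case 2: no layer is tuned to a high pair.** Let $\mathcal S_\ell$ consist of $\emptyset$ and all sets $S_\ell$ arising from regular inputs in this case. Thus $\mathcal S_1=\{\emptyset\}$. Let $V$ be the number of subsets of $\{1,\dots,N\}$ of size at most $2\eta N$. We claim that
$$|\mathcal S_{\ell+1}|\le V^5|\mathcal S_\ell|. \tag{4}$$

Suppose layer $\ell+1$ is tuned to $(k,j)$, and write $v=v_{k,j}$, $R=R_k$ and $T=\{i:y_i^{(\ell)}=v\}$. On $S_\ell$ the activation is either constant or at least $B$, so $T\cap S_\ell$ is $S_\ell$ or empty. By (R1), $T$ differs from a member of $\mathcal S_\ell$ in at most $\eta N$ places.

Since $\rho_\ell\le vR^2$, at most $N/R^4$ entries exceed $vR^4$. By (R2) and (3), fewer than $N/R^2$ entries lie in $[vR^{-4},vR^4]\setminus\{v\}$. Hence
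$$y^{(\ell)}=v\mathbf 1_T+w+e,\qquad|\operatorname{supp}w|\le2N/R^2,\quad\|w\|_N\le vR^2,\quad\|e\|_\infty\le vR^{-4}.$$
There are at most $V$ possible supports. On each, the possible $w$ have a net of mesh $vR^{-4}$ and size at most $(3R^6)^{2N/R^2}\le V$. So $y^{(\ell)}$ is within $2vR^{-4}$ of one of at most $V^3|\mathcal S_\ell|$ vectors $y'$.

Put $z'=W^{(\ell+1)}y'$. Then $\|z^{(\ell+1)}-z'\|_N\le6vR^{-4}$, so all but $36N/R^4\le\eta N$ coordinates differ by less than $vR^{-2}$. Let $S'$ be the set of $i$ for which $z_i'$ has distance less than $vR^{-2}$ from the core. Apart from the exceptional coordinates, $S_{\ell+1}\subset S'$ and every neuron in $S'$ is active. By (R1), $|S_{\ell+1}\triangle S'|\le2\eta N$. There are only $e^{O(\sqrt N)}$ pairs that are not high, so (4) follows.

If layer $L$ is tuned to $(k,L-1)$, then $\operatorname{Lip}f_k\le R$ and (R1) show that $y^{(L)}$ is within $6R^{-3}+3B\sqrt\eta$ of $\mathbf 1_{S_L}f_k(z'/v)$. Otherwise it is within $1/R_*+3B\sqrt\eta$ of $0$. There are at most $V^{10L}$ such approximants. Since $N^{-1}\log V$ is bounded by the binary entropy of $2\eta$, taking $\eta$ small and $R_*$ large proves (ii). ∎

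### 4.4 The Cost of One Active Neuron

**Lemma 7.** *W.h.p. there is $\Psi_*\ge e^{-7N}$ such that $\gamma(\mathcal E_k)=(1+o(1))\Psi_*p_k$, uniformly over central $k$.*

*Proof.* Let $w_i$ be the rows of $W=W^{(1)}$. W.h.p. $\|w_i\|^2\in[0.9,1.1]$, $|w_i\cdot w_{i'}|\le0.1$ for $i\ne i'$, $\|W\|_{\mathrm{op}}\le3$, and $\|W^{-1}\|_{\mathrm{op}}\le N^2$. The last bound holds because the least singular value of $W$ is of order $1/N$ in probability [16].

Let $\varphi_i$ be the density of $w_i\cdot x$ under $\gamma$. Let $P_i(t)$ be the probability that all other neurons are inactive, given $w_i\cdot x=t$. Then
$$\gamma(\mathcal E_k)=\int_{J_k}\Psi(t)\,dt,\qquad\Psi=\sum_i\varphi_iP_i .$$
Under this conditioning, $x=x_\perp+tw_i/\|w_i\|^2$ with $x_\perp$ standard Gaussian on $w_i^\perp$. Increasing $t$ by $h$ affects the other neurons exactly as does shifting $x_\perp$ by
$$h\big(w_i/\|w_i\|^2-W^{-1}e_i\big)\in w_i^\perp .$$
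The total variation distance between shifted standard Gaussians is at most the length of the shift. So $P_i$ is $2N^2$-Lipschitz and $\Psi$ is $O(N^3)$-Lipschitz. The central triggers lie in an interval of length $2e^{-8N}$, because $(\kappa-2)\theta_-\ge8$. It therefore suffices to prove $\Psi\ge e^{-7N}$ on $[1/20,1/10]$.

For $i\ge2$, let $\tilde w_i$ be the projection of $w_i$ onto $w_1^\perp$. Following Bang [17], choose signs maximizing the norm of $x_0=\sum_{i\ge2}\pm\tilde w_i$. Comparing with single sign flips gives $|\tilde w_i\cdot x_0|\ge\|\tilde w_i\|^2\ge1/2$. Also $\|x_0\|^2\le9N$.

Šidák's inequality [18] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
$$\mathcal C=\{x\in w_1^\perp:|\tilde w_i\cdot x|\le1/4\text{ for all }i\ge2\}$$
has measure at least $e^{-2N}$. As $\mathcal C$ is symmetric, $x_0+\mathcal C$ has measure at least $e^{-\|x_0\|^2/2}e^{-2N}\ge e^{-6.5N}$. If $x_\perp\in x_0+\mathcal C$ and $|t|\le1/10$, every other preactivation exceeds $1/5$ in absolute value, so its neuron is inactive. Since $\varphi_1(t)\ge1/3$, the bound follows. ∎

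### 4.5 Proof of Theorem 1

The vector $g$ is standard Gaussian, and $a$, $g$, $W^{(1)}$ are independent. W.h.p. $\|a\|^2\le2N$ and Lemma 6 applies. By (2), $a\cdot f_k(g)=H_k+o(1)$ uniformly over high $k$. We split the partition function into four parts.

*Irregular inputs* contribute at most $1$, by Lemma 5 and the bound $\beta|H|\le\Lambda N$.

*Regular inputs satisfying Lemma 6(ii)* contribute at most $e^N$. Indeed, $a$ is independent of $\mathcal Y$, so w.h.p. $|a\cdot y|\le6B\sqrt\zeta N$ for all $y\in\mathcal Y$. On these inputs $\beta|H|\le\beta_1(6B\sqrt\zeta+2\zeta)N\le N$.

*Regular inputs in $\mathcal E_k$, for central $k$,* contribute $(1+o(1))\Psi_*p_ke^{-\beta H_k}$ by Lemmas 6 and 7. This is up to the removal of irregular inputs, which costs at most $1$ in total over $k$. By Proposition 4(a), these terms sum to $(1+o(1))\Psi_*\Xi$, and $\Psi_*\Xi\ge e^{2N}$.

*The remaining inputs* satisfy Lemma 6(i), either with $k$ non-central or with $x\in\mathcal E_k'$. Averaging over $W^{(1)}$ gives
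$$\mathbb E\,\gamma(\mathcal E_k\cup\mathcal E_k')\le20Np_k\quad\text{for all }k,\qquad\mathbb E\,\gamma(\mathcal E_k')\le800N^2e^{-8N}p_k\quad\text{for central }k.$$
Condition on $a,g$ and apply Markov's inequality and Proposition 4(a). W.h.p. these inputs contribute at most $N^3e^{-8N}\Xi=o(\Psi_*\Xi)$.

The law of $y^{(L)}$ under $G_\beta$ is therefore within $o(1)$ in total variation of the law of $f_k(g)$, with $k$ sampled as in Proposition 4(b). That proposition, applied with $\varepsilon/2$, and (2) complete the proof. ∎

## 5 Shallow Networks With Smooth Activation

We prove Theorem 2 by making $K$ phases coexist at different input norms. The notation of this section is independent of §3.3 and §4, and we write $n=N^{(0)}$.

### 5.1 Reduction to Phase Coexistence

Move each $u_j$ by at most $\varepsilon/8$, in a larger space if necessary, to make the points affinely independent. Choose functions $e_q\in C_c^\infty(\mathbb R)$ that are orthonormal for the Gaussian measure, and set
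$$m_j=-\tanh+\lambda\sum_qu_{j,q}e_q .$$
Fix $\lambda$ so small that each $m_j$ is a decreasing bijection from $\mathbb R$ to $(-1,1)$. Put $\mathbf m_j=m_j(a)\in\mathbb R^N$.

The Gram matrix of $(\mathbf m_j-\mathbf m_K)/\sqrt N$, $j<K$, converges to that of $\lambda(u_j-u_K)$, which is invertible. So there is a constant $C_2$ such that w.h.p., for all $\theta\in\mathbb R^{K-1}$, the least-norm solution $\Delta(\theta)$ of
$$\Delta\cdot(\mathbf m_j-\mathbf m_K)=\theta_j\qquad(j<K)$$
satisfies $\sqrt N\|\Delta(\theta)\|\le C_2\|\theta\|_\infty$. Put $\eta=\min(\varepsilon\lambda/8,1/(4C_2))$ and
$$A_j=\{x:\|y^{(1)}(x)-\mathbf m_j\|_N\le\eta\}.$$
W.h.p. these sets are disjoint, and $A_1\times\dots\times A_K\subset\mathrm{Sh}(u,\lambda,\varepsilon\lambda)$ for the original $u$.

**Proposition 8.** *There are $\sigma\in C_c^\infty(\mathbb R)$ with $|\sigma|\le1$, an integer $\alpha$, and $\beta,\kappa,c>0$ such that w.h.p.*
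$$\log Z(A_j)=\kappa N+O\big(\sqrt{N\log N}\big)\quad\text{for all }j,\qquad Z\Big(\mathbb R^n\setminus\bigcup_jA_j\Big)\le e^{(\kappa-c)N}.$$

*Proof of Theorem 2.* Part (a) is immediate. For (b), keep the sets $A_j$ fixed and change the readout to $a+\Delta(\theta)/\beta$. Let $r_j(\theta)$ be the resulting value of $\log(Z(A_j)/Z(A_K))$. On $A_j$, the change in $\beta H$ is within $\eta C_2\|\theta\|_\infty$ of $\Delta(\theta)\cdot\mathbf m_j$. Hence
$$\|r(\theta)-r(0)+\theta\|_\infty\le\tfrac12\|\theta\|_\infty .$$
The continuous map $\theta\mapsto\theta+r(\theta)$ thus preserves the cube of radius $2\|r(0)\|_\infty=O(\sqrt{N\log N})$. Brouwer's theorem gives a point in this cube with $r(\theta)=0$.

The readout has moved by $O(\sqrt{\log N})$. All energies have changed by $o(N)$, so the complement of $\bigcup_j A_j$ is still negligible. Each $A_j$ now has Gibbs mass $1/K-o(1)$. ∎

The rest of this section proves Proposition 8.

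### 5.2 Designing the Phases

For a law $\nu$ on $[-1,1]$ and $h\in\mathbb R$, let $\nu^h$ be its normalized tilt by $e^{-\beta hy}$. With $h$ standard Gaussian, define
$$P(\nu)=\mathbb E\log\int e^{-\beta hy}\,\nu(dy),\qquad D_j(\nu)=\mathbb E\int(y-m_j(h))^2\,\nu^h(dy).$$
Both functionals are weakly continuous on the compact space of such laws.

Let $\nu_j(dy)\propto e^{-\beta V_j(y)}dy$, where $V_j'=-m_j^{-1}$. The strictly convex function $V_j(y)+hy$ is minimized at $m_j(h)$, so $D_j(\nu_j)\to0$ as $\beta\to\infty$. Fix $\beta$ with $D_j(\nu_j)<\eta^2/2$ for all $j$. Approximate $\nu_j$, keeping this inequality, by the law of $\phi_j(\vartheta)$. Here $\phi_j:\mathbb R/\mathbb Z\to[-1,1]$ is smooth and nonconstant, and $\vartheta$ is uniform.

Let $P_j(b)$ be the value of $P$ at the law of $b\phi_j(\vartheta)$. It is convex in $b$, vanishes at $0$, and is positive elsewhere by Jensen's inequality. Hence it is strictly increasing on $[0,1]$, where $P_j(b)\le bP_j(1)$. After shrinking the $\phi_j$ slightly, the numbers $g_j=P_j(1)$ are distinct. Choose $b_0<1$ so that $D_j<\eta^2/2$ at the law of $b\phi_j(\vartheta)$ for all $b\in[b_0,1]$.

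Put $\kappa=\min_jg_j/2$. Choose $w\in(0,\kappa/5)$ so small that $6w\le(1-b_0)g_j$ and the intervals
$$\mathcal I_j=\kappa-g_j+[-5w,5w]\subset(-\infty,0)$$
are disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-w,w]$, with $\chi(0)=1$. For $t\in[-3w,3w]^K$, set $\chi_j(s)=\chi(s-\kappa+g_j-t_j)$ and
$$F(s,\vartheta)=\sum_j\chi_j(s)\phi_j(\vartheta),\qquad\sigma(z)=F\big(\alpha^{-1}\log|z|,\ \omega\log|z|\big),\qquad\sigma(0)=0 .$$
This activation is even, smooth and compactly supported. We will take $\alpha$ large, then $\omega$ large, and choose $t$ last.

Parametrize the input norm by $\|x\|=\sqrt n\,e^{\alpha s}$. Under $\gamma$, the variable $s$ has density $e^{NJ(s)+O(\log N)}$, where
$$J(s)=s+\frac{1-e^{2\alpha s}}{2\alpha}\le0 .$$
For a fixed input and random $W=W^{(1)}$, the activations are iid with the law $\mu_s$ of $\sigma(e^{\alpha s}\xi)$, where $\xi$ is standard Gaussian. Put $\Phi(s)=J(s)+P(\mu_s)$.

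As $\alpha,\omega\to\infty$, the law $\mu_s$ approaches that of $F(s,\vartheta)$, uniformly in $s$ and $t$. This is because $\alpha^{-1}\log|\xi|\to0$ and $\omega\log|\xi|$ becomes uniform modulo $1$. For large $\alpha,\omega$ we therefore have
$$\Big|\Phi(s)-s-\sum_jP_j(\chi_j(s))\Big|\le w\quad(s\le0),\qquad\Phi(s)\le w\quad(s\ge0), \tag{5}$$
and $D_j(\mu_s)\le3\eta^2/4$ whenever $\chi_j(s)\ge b_0$.

By (5), $\max_{\mathcal I_j}\Phi-\kappa-t_j\in[-w,2w]$. Brouwer's theorem, applied to $t\mapsto(t_j+\kappa-\max_{\mathcal I_j}\Phi)_j$, gives $t$ with
$$\max_{\mathcal I_j}\Phi=\kappa\qquad\text{for all }j.$$
If $\Phi(s)\ge\kappa-w$, then (5) places $s$ in the support of some $\chi_j$ and gives $\chi_j(s)g_j\ge\kappa-2w-s\ge g_j-6w$. Consequently $\sup\Phi=\kappa$, and
$$\Phi(s)\ge\kappa-w\quad\Longrightarrow\quad s\in\mathcal I_j\ \text{ and }\ D_j(\mu_s)\le3\eta^2/4\ \text{ for some }j. \tag{6}$$

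### 5.3 The First Moment

Inputs with $|s|>N$ have superexponentially small Gaussian measure and can be ignored. At $\nu=\mu_s$, the quantities averaged over $h$ in $P$ and $D_j$ are bounded by $\beta|h|$ and $4$ respectively. They are $O(1+|h|)$-Lipschitz in $s$, since $z\sigma'(z)$ is bounded. Apply sub-Gaussian concentration on a grid of mesh $1/N$. W.h.p. their empirical averages over $h=a_1,\dots,a_N$ are within $O(\sqrt{\log N/N})$ of $P(\mu_s)$ and $D_j(\mu_s)$, uniformly for $|s|\le N$.

Condition on such an $a$. The contribution of $ds$ to $\mathbb E_WZ$ is
$$\exp\big(N\Phi(s)+O(\sqrt{N\log N})\big)\,ds. \tag{7}$$
After weighting by $e^{-\beta H}$, the activations of a fixed input are independent with laws $\mu_s^{a_i}$. For $s$ as in (6), Hoeffding's inequality shows that only an exponentially small fraction of (7) comes from outside $A_j$. The other values of $s$ contribute at most $e^{(\kappa-w)N+o(N)}$.

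Markov's inequality gives both upper bounds in Proposition 8. It also shows that inputs with $s\in\mathcal I_j$ that lie outside $A_j$ contribute at most $e^{(\kappa-c)N}$.

### 5.4 The Second Moment

Let $s$ maximize $\Phi$ on $\mathcal I_j$, and let $Z_s$ be the average of $e^{-\beta H}$ over the corresponding sphere. Let $f_h(\xi)$ be $e^{-\beta h\sigma(e^{\alpha s}\xi)}$ normalized to have mean one. For standard Gaussians $\xi,\xi'$ with correlation $q$, put $\psi_h(q)=\mathbb Ef_h(\xi)f_h(\xi')-1$. Then
$$\frac{\mathbb E_WZ_s^2}{(\mathbb E_WZ_s)^2}=\mathbb E_q\prod_{i=1}^N\big(1+\psi_{a_i}(q)\big), \tag{8}$$
where $q$ has density proportional to $(1-q^2)^{(n-3)/2}$.

Choose $q_0\in(1/2,1)$ with $(1-q_0^2)^{1/4}\le e^{-2\beta\alpha}$. Always $1+\psi_h\le e^{2\beta|h|}$. Since $f_h$ is even, its Hermite expansion gives $\psi_h(q)\le4q^2\psi_h(q_0)$ for $|q|\le q_0$.

At correlation $q_0$, the pair $(\log|\xi|,\log|\xi'|)$ has a density. As $\omega\to\infty$, the two phases therefore become uniform and independent of each other and of this pair, by the Riemann–Lebesgue lemma. So $\psi_h(q_0)$ tends to $\operatorname{Cov}(\bar f_h(\xi),\bar f_h(\xi'))$, where $\bar f_h$ has mean one and
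$$\bar f_h(\xi)\propto\int_0^1\exp\big(-\beta hF(s+\alpha^{-1}\log|\xi|,\vartheta)\big)\,d\vartheta .$$
The convergence is uniform in $s\in\bigcup_j\mathcal I_j$, in $t$, and in the phase shift $\omega\alpha s$ modulo $1$, by compactness. The covariance is at most
$$\operatorname{Var}\bar f_h\le Ch^2e^{4\beta|h|}/\alpha^2,$$
with $C$ independent of $\alpha$. Taking $\alpha$ large and then $\omega$ large ensures $\mathbb E_h\psi_h(q_0)\le1/(20\alpha)$.

W.h.p., then, $\sum_i\psi_{a_i}(q_0)\le n/16$ and $\sum_i|a_i|\le N$. The product in (8) is at most $e^{nq^2/4}$ for $|q|\le q_0$, and at most $e^{2\beta\alpha n}$ otherwise. In both cases it is at most $(1-q^2)^{-n/4}$, so (8) is bounded. By the Paley–Zygmund inequality, $Z_s\ge\frac12\mathbb E_WZ_s$ with probability bounded below.

Changing row $i$ of $W$ changes $\log Z_s$ by at most $2\beta|a_i|$. The bounded differences inequality now gives, w.h.p.,
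$$\log Z_s\ge\log\mathbb E_WZ_s-\sqrt{N\log N}.$$
Moving $s$ by at most $1/N$ along a ray changes $H$ by $O(1)$. So the inputs with norm parameter in $\mathcal I_j$ contribute at least $e^{\kappa N-O(\sqrt{N\log N})}$. By §5.3, almost all of this comes from $A_j$. This proves Proposition 8. ∎

## 6 Conclusion

The Parisi ansatz for random MLPs is not a consequence of full connectivity and iid Gaussian weights. With three hidden layers and an activation that has one singular point, Gibbs samples can realize every finite lattice shape. Even for smooth activations, no general theorem can assign an extensive cost to non-hierarchical overlaps, or make the overlap distribution stable under relatively small changes of the weights.

Our two mechanisms indicate what a positive theorem would have to exclude. In Theorem 1 the inner layers collapse to vanishing norm, and the discontinuity at $0$ amplifies what remains. In Theorem 2 several phases coexist exactly. We leave open whether a fixed smooth activation can produce nondegenerate parallelograms in the last hidden layer, with probability bounded below and no adjustment of the weights.

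## Appendix A: The Best States of the REM

We prove Lemma 3 with $s_0=10^{-5}$, $c_1=1/240$ and $C_1=5220$. Condition on $a$. W.h.p. $\|a\|^2\le2N$ and at least $N/4$ coordinates satisfy $|a_i|\ge1$. Let $T(x)=\mathbb P(-a\cdot U>x)$ for $U\sim\pi^{\otimes N}$.

### A.1 Tails

Hoeffding's inequality gives $T(x)\le e^{-x^2/(4N)}$ for $x\ge0$.

For a lower bound, split the coordinates into $q\le N/4$ blocks, each containing at least $N/(8q)$ coordinates with $|a_i|\ge1$. Each block sum is symmetric, has variance at least $N/(32q)$, and has fourth moment at most four times its variance squared. By Paley–Zygmund, it exceeds half its standard deviation with probability at least $9/128>e^{-3}$. Hence $T(\sqrt{qN}/12)\ge e^{-3q}$, which gives
$$T(x)\ge e^{-435x^2/N}\qquad(\sqrt N\le x\le N/25).$$
It follows that $MT(3\sqrt sN)\to0$ and $MT(\sqrt sN/30)\to\infty$. So w.h.p.
$$\sqrt s\,N/30\le E_{m_0}\le E_1\le3\sqrt s\,N, \tag{9}$$
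proving (a).

### A.2 Gaps

Linear images of log-concave laws are log-concave, as are their tails. Thus $h=-(\log T)'$ is nondecreasing. Comparing $h(x)$ with its averages on $[0,x]$ and $[x,2x]$ gives
$$\frac{x}{8N}\le h(x)\le\frac{1740\,x}{N}\qquad(3\sqrt N\le x\le N/50).$$
The values $T(E_m)$ are the order statistics of $M$ uniform variables, so they can be represented as $\Gamma_m/\Gamma_{M+1}$. Therefore
$$\log(\Gamma_m/\Gamma_1)=\int_{E_m}^{E_1}h(x)\,dx .$$
By (9), $h\le C_1\sqrt s$ below $E_1$, and $h\ge c_1\sqrt s$ above $E_{m_0}$. This proves (b).

### A.3 Distances

Choose $x$ with $MT(x)=N$. W.h.p. between $m_0$ and $2N$ of the vectors satisfy $-a\cdot U>x$. Given which ones do, and before sorting, they are iid with a law $\nu$ that is a standard Gaussian conditioned on a convex set.

Under such laws, including $\nu\otimes\nu$, a $1$-Lipschitz function differs from its median by more than $t$ with probability at most $Ce^{-ct^2}$, for absolute constants $C,c$ [19, Chapter 2]. A union bound shows that w.h.p. all pairwise distances in $\|\cdot\|_N$ are within $N^{-1/4}$ of their common median $d$.

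Finally, $\nu\le e^{sN}\pi^{\otimes N}$ and $\pi$ has variance greater than $1/4$. Hoeffding's inequality gives
$$\nu\otimes\nu\big(\|U-U'\|_N\le1/2\big)\le e^{2sN-N/128}\to0 .$$
Hence $d\ge1/2$, proving (c). ∎
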